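# Evaluating Aleatoric Uncertainty via Wasserstein Distances: More Inputs Cannot Replace Repeated Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional generative model is evaluated on $n$ inputs with $r$ observed responses at each input. Under the average maximum mean discrepancy, one response per input suffices to rank models to accuracy $n^{-1/2}$. We determine what is possible under the average Wasserstein cost $W_p^p$ for responses in $[0,1]^d$. With $\alpha=\min\{p,2\}$ and $d\ge\max\{3,2\alpha\}$, the minimax error is $n^{-1/2}+r^{-\alpha/d+o(1)}$, uniformly in $n$. The obstruction is exact. We construct two models and two populations of response distributions whose batches of size $r$ have identical laws, although each population prefers a different model at every input, by a margin $r^{-\alpha/d-o(1)}$. Consequently, no bias correction improves the exponent of the empirical Wasserstein cost, and quantum queries give no polynomial speedup for its estimation. The proof builds a secret sharing scheme of nearly linear privacy whose secret is recovered by solving a Euclidean transport problem.

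## 1 Introduction

Aleatoric uncertainty is the randomness that remains in a response once the input is known. Conditional generative models describe it by sampling, and judging such a model requires a discrepancy between conditional distributions that can be estimated from data. The difficulty is that a dataset usually contains many inputs but few responses at any one of them.

Existing approaches to this evaluation problem fall into three groups:

1. *Kernel Discrepancies:* Huang, Lam and Zhang [16] introduced the average maximum mean discrepancy (AMMD). They gave an estimator from one response per input that is unbiased up to a constant independent of the model. The discrepancy is tied to a kernel, whereas transport costs directly measure how far responses must move.
2. *Empirical Wasserstein Costs:* One can compute a transport cost at each input and average the results. Averaging removes the variance but leaves a bias, of order $r^{-1/d}$ for $W_1$ [17, 20].
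3. *Bias Corrections:* Minibatch corrections, regularization and extrapolation aim to reduce this bias [9, 10, 13]. Their improved rates require additional regularity. Exact unbiasedness is known to fail [3, 4], but this does not say how small the bias can be made.

Huang, Lam and Zhang favor AMMD because it needs neither distributional assumptions nor a fitted discriminator. We ask whether the Wasserstein cost could be evaluated on the same terms by a better estimator. There is reason to hope for a large improvement. With many inputs, a correction of enormous variance is affordable. In related problems such corrections square the error of the plug-in method [6, 25].

We show that no polynomial improvement is possible. Our results go beyond previous lower bounds in three ways. 1) They hold for every number of inputs, since the two hypotheses produce exactly the same law for a batch. 2) They apply to ranking two known models, so discarding a constant independent of the model does not help. 3) They match the plug-in exponent for every $p\ge1$ when $d\ge4$, and for $p\le3/2$ when $d=3$.

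## 2 Related Work

**Evaluation Criteria.** Song, Ma, Yang and Shao [24] develop optimal tests for ranking conditional generators under AMMD. The bias of sample Wasserstein losses is studied in [3, 4, 10]. Minimax lower bounds for a single batch are given in [18, 19, 20, 22]; we discuss them in Section 4.1. Query lower bounds for an unknown ground metric appear in [1]. In our setting the metric is Euclidean and the models are known.

**Many Small Batches.** Tian, Kong and Valiant [25] show that a population of Bernoulli parameters can be learned to error $1/r$ from many batches of size $r$, against $r^{-1/2}$ for the plug-in method. Bourarach, Heck and Patilea [6] obtain the analogous improvement, from $r^{-1/4}$ to $r^{-1/2}$, for Wasserstein barycenters on the line. Their lower bounds also use populations with identical batch laws. The step from such populations to statistical impossibility is standard. Our contribution is the construction in dimension $d\ge3$.

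**Bounded Indistinguishability.** We use the correspondence between polynomial approximation and secret sharing in [5]. The goal of amplifying hardness to nearly linear degree follows Bun and Thaler [8], although our amplification is different. Several tools are borrowed: symmetrization [21], bounded independence from expanders [23], geometrically weighted simulation of circuits by cuts [15], and empty diametral balls [12]. Lemma 9 draws on the nearly orthogonal directions of [11] and on the recovery of a norm from transport between translates [14].

## 3 Conditional Generative Models and Wasserstein Distance

### 3.1 Conditional Generative Models

Let $X\in[0,1]$ be an input with law $P_X$, and let $Y\in[0,1]^d$ be a response with conditional law $P_{Y|X}$. A conditional generative model $G(\xi,X)$, driven by independent noise $\xi$, has conditional law $Q_{Y|X}$. We observe i.i.d. inputs $X_1,\dots,X_n$ and, at each $X_i$, conditionally i.i.d. responses $Y_{i,1},\dots,Y_{i,r}$.

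No regularity is imposed on $P$. Procedures may be randomized and may know $Q$ exactly, so our lower bounds also cover any number of generator draws.

### 3.2 Evaluation via Average Wasserstein Cost

For $p\ge1$, let $W_p^p(\mu,\nu)$ be the minimum of $\mathbb E|Y-Y'|^p$ over couplings of $\mu$ and $\nu$, where $|\cdot|$ is the Euclidean norm. The counterpart of AMMD and its minimax risk are
$$AW_p(P,Q)=\mathbb E_{x\sim P_X}\big[W_p^p(P_{Y|X=x},Q_{Y|X=x})\big],\qquad \mathcal R(n,r)=\inf_{\hat A}\sup_{P,Q}\mathbb E\big|\hat A-AW_p(P,Q)\big|.$$
Throughout, $\alpha=\min\{p,2\}$. Positive constants $c,C$ may depend on $d,p,\delta$, but never on $n$ or $r$. Our upper bounds rest on the following result.

**Lemma 1** (From Theorems 2.2, 3.3, 3.8 and 3.11 in [17]). *Let $d\ge2\alpha$, and let $\hat\mu_r$ be the empirical measure of $r$ i.i.d. draws from $\mu$. For all probability measures $\mu,\nu$ on $[0,1]^d$,*
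$$\mathbb E\big|W_p^p(\hat\mu_r,\nu)-W_p^p(\mu,\nu)\big|\le Cr^{-\alpha/d}\log(2r).$$
*The logarithm can be omitted if $d>2\alpha$.*

## 4 Limits of Conditional Wasserstein Evaluation

In this section, we first explain why existing lower bounds do not settle the question. We then state the main theorem and its consequences. All proofs are in Sections A–C.

### 4.1 Previous Work on Lower Bounds

For $n=1$, the plug-in rate is minimax up to logarithms in high dimension [18, 19, 20, 22]. Two issues arise when $n$ is unrestricted.

**Approximate Indistinguishability:** These arguments make the laws of one batch close. Repeated batches can separate close laws. Applying the bounds to all $nr$ responses gives a quantity that tends to zero with $n$.

**Reduction to Total Variation:** The construction in [22] embeds a total variation problem on $k$ points at spacing $k^{-1/d}$. But total variation can be approximated to constant accuracy by a polynomial of degree $O(\sqrt k)$ in the distribution, as follows from [2, 7]. Such a polynomial has an unbiased estimator from $O(\sqrt k)$ responses. This route therefore leads to $r^{-2/d}$ for $W_1$, the square of the plug-in rate.

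### 4.2 Indistinguishable Batches

**Theorem 2.** *Let $d\ge3$, $p\ge1$ and $\delta>0$. For every $r\ge1$ there exist a number $\Delta\ge cr^{-\alpha/d-\delta}$, probability measures $\nu_0,\nu_1$ on $[0,1]^d$, and finitely supported priors $\Pi_0,\Pi_1$ on probability measures on $[0,1]^d$, such that:*

1. $\mathbb E_{\mu\sim\Pi_0}[\mu^{\otimes r}]=\mathbb E_{\mu\sim\Pi_1}[\mu^{\otimes r}]$.
2. *For $\sigma\in\{0,1\}$ and every $\mu$ in the support of $\Pi_\sigma$,*
$$W_p^p(\mu,\nu_{1-\sigma})-W_p^p(\mu,\nu_\sigma)=\Delta .$$

*All these measures are supported on a common set of at most $Cr^{1+\delta}$ points.*

Theorem 2 says that $r$ responses may carry no information about which model is closer, even when the margin is nearly as large as the error in Lemma 1.

### 4.3 Evaluation and Ranking

**Theorem 3.** *Let $d\ge3$, $p\ge1$ and $\delta>0$.*

1. *For every $r$ there are two conditional generative models with the following property. For every $n$, every rule for selecting the better model has worst-case error probability at least $1/2$. This holds even if $X$ is uniform and one model is promised to be better at every input by at least $cr^{-\alpha/d-\delta}$.*
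2. *For all $n,r\ge1$,*
$$c\big(n^{-1/2}+r^{-\alpha/d-\delta}\big)\le\mathcal R(n,r)\le C\big(n^{-1/2}+r^{-\alpha/d}\log(2r)\big),$$
*where the upper bound assumes $d\ge2\alpha$.*

Theorem 3 determines how data should be collected. When $d\ge\max\{3,2\alpha\}$, accuracy $\varepsilon$ requires order $\varepsilon^{-2}$ inputs and $\varepsilon^{-d/\alpha+o(1)}$ responses at each input, and these amounts suffice. A surplus of either cannot compensate for a shortage of the other.

### 4.4 Minibatch Losses

A training loss is needed only up to a term independent of the model. We therefore define the smallest achievable bias by
$$\mathrm{Bias}(r)=\inf_{L,\,C_0}\ \sup_{\mu,\nu}\Big|\mathbb E_{\mu^{\otimes r}}\big[L(Y_1,\dots,Y_r;\nu)\big]+C_0(\mu)-W_p^p(\mu,\nu)\Big|.$$
Here $L$ is any integrable, possibly randomized loss and $C_0$ is any functional. There is no restriction on variance or computation.

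**Theorem 4.** *For $d\ge3$, $p\ge1$ and $\delta>0$, we have $\mathrm{Bias}(r)\ge cr^{-\alpha/d-\delta}$. If also $d\ge2\alpha$, then $\mathrm{Bias}(r)=r^{-\alpha/d+o(1)}$.*

For squared MMD, the corresponding bias is zero already at $r=1$ [16]. Theorem 4 also shows that no discriminator, regularization or extrapolation based on a batch of size $r$ improves the worst-case exponent of the empirical cost.

### 4.5 Connections and Comparisons among Metrics

Exact indistinguishability also constrains quantum algorithms. In the query model of [7], $\mu$ is the empirical distribution of a list of points from a known finite set, and the algorithm queries list entries in superposition.

**Theorem 5.** *Let $d\ge3$, $p\ge1$ and $\delta>0$. For all sufficiently small $\varepsilon$, estimating $W_p^p(\mu,\nu)$ to error $\varepsilon$ with probability $0.9$ requires at least $c\varepsilon^{-d/\alpha+\delta}$ quantum queries in the worst case, even if $\nu$ is known.*

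When $d\ge2\alpha$, classical sampling attains this exponent by Lemma 1.

**Remark 6.** Take $p=1$ and $d$ large in Theorem 2. For every $\delta>0$ and all large $k$, this gives metric spaces of diameter at most one, with at most $k$ points, on which accuracy $k^{-\delta}$ requires $k^{1-\delta}$ responses per input. For total variation, $\sqrt k\,\mathrm{poly}(1/\varepsilon)$ responses per input suffice for accuracy $\varepsilon$ when inputs are unlimited [2, 7]. Thus transport costs are polynomially harder to evaluate than total variation on the same number of points.

### 4.6 Hard Instance Construction

We hide the bit $\sigma$ among many shares, which will specify the response distribution. Small sets of shares must reveal nothing, while a minimum cut must recover $\sigma$. We measure the sensitivity of this recovery to corrupted shares by a quantity called the *loss*. The construction has three steps.

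1. We obtain an arbitrarily large privacy threshold at a fixed loss, using a very large number of shares (Lemma 9).
2. We make privacy nearly linear in the number of shares (Lemma 10). A long key is shared bit by bit, and the shares are masked using the preceding key. At each stage, the number of key bits exposed to an observer shrinks by a large factor. The loss grows by only a fixed factor.
3. We compose the resulting scheme along a tree and draw its cut network in nested cubes (Section B). The data distribution sits on vertices and the models sit near edge midpoints. Their transport cost equals a constant minus a multiple of the minimum cut.

## 5 Conclusions

We have determined the exponent of distribution-free Wasserstein evaluation from repeated responses, for estimation, ranking and minibatch losses. The advantage of AMMD on data with few responses per input cannot be removed by designing a better Wasserstein estimator.

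Our bounds concern worst-case additive error, and the constant $c$ deteriorates as $\delta\to0$. They do not exclude faster rates under smoothness or for multiplicative approximation. The exact subpolynomial factor remains open, as does the exponent for $d\le2$ and for $d=3$ with $p>3/2$.

## References

[1] A. Azarmehr, S. Behnezhad, M. Roghani, A. Rubinstein. Tight pair query lower bounds for matching and earth mover's distance. arXiv:2510.16351, 2025.

[2] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

[3] M. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.

[4] M. Bińkowski, D. Sutherland, M. Arbel, A. Gretton. Demystifying MMD GANs. *ICLR*, 2018.

[5] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

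[6] N. Bourarach, G. Heck, V. Patilea. Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086, 2026.

[7] S. Bravyi, A. Harrow, A. Hassidim. Quantum algorithms for testing properties of distributions. *IEEE Trans. Inf. Theory*, 2011.

[8] M. Bun, J. Thaler. A nearly optimal lower bound on the approximate degree of AC⁰. *FOCS*, 2017.

[9] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

[10] K. Fatras, Y. Zine, R. Flamary, R. Gribonval, N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*, 2020.

[11] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[12] K. R. Gabriel, R. Sokal. A new statistical approach to geographic variation analysis. *Syst. Zool.*, 1969.

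[13] F. Genans, O. Wintenberger. Geometry-aware optimal transport: fast intrinsic dimension and Wasserstein distance estimation. arXiv:2602.04335, 2026.

[14] G. Godefroy, N. Kalton. Lipschitz-free Banach spaces. *Studia Math.*, 2003.

[15] L. Goldschlager, R. Shaw, J. Staples. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.*, 1982.

[16] Z. Huang, H. Lam, H. Zhang. Evaluating aleatoric uncertainty via conditional generative models. arXiv:2206.04287, 2022.

[17] S. Hundrieser, T. Staudt, A. Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434, 2022.

[18] K. Kato, B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

[19] T. Liang. On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324, 2019.

[20] T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 2024.

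[21] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[22] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.

[23] A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*, 2004.

[24] Y. Song, X. Ma, Y. Yang, X. Shao. Comparing and ranking conditional generative models via expected conditional maximum mean discrepancy. arXiv:2612.17659, 2026.

[25] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

## A Secret Sharing with Cut Decoders

### A.1 Preliminaries

A *cut function* of Boolean variables $z$ has the form
$$E(z)=\min_{h}\sum_{u,v}c_{uv}(\zeta_u-\zeta_v)_+,\qquad \zeta=(z,h,0,1),$$
where $h$ is a finite vector of hidden Boolean variables and the $c_{uv}\ge0$ are rational. Examples are $z_1$, $1-z_1$ and $|z_1-z_2|$. The class is closed under nonnegative rational combinations, identification of variables, and minimization over variables.

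**Definition 7.** A partial function $\varphi$ from $\{0,1\}^N$ to $\{0,1\}$ has *loss* $\lambda$ if some cut function $E$ satisfies
$$E(x',y')-E(x,\varphi(x))\ge|y'-\varphi(x)|-\frac\lambda N\|x'-x\|_1\tag{1}$$
for all $x$ in the domain of $\varphi$, all $x'\in\{0,1\}^N$ and all $y'\in\{0,1\}$.

An *$(N,K,\lambda)$-scheme* is a pair of distributions $\rho_0,\rho_1$ on $\{0,1\}^N$ with disjoint supports and two properties. Their marginals on any set of at most $K$ coordinates agree. The decoder, equal to $\sigma$ on the support of $\rho_\sigma$, has loss $\lambda$. A draw from $\rho_\sigma$ is called a *sharing* of $\sigma$.

For (1), it suffices that $E(x,1-\varphi(x))\ge E(x,\varphi(x))+1$ on the domain, and that flipping any one $x_i$ always changes $E$ by at most $\lambda/N$. We use three elementary gates:

- AND has $\lambda/N=2$, using $E=1-y+2\sum_i(y-x_i)_+$.
- OR has $\lambda/N=2$, using $E=y+2\sum_i(x_i-y)_+$.
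- Consensus, which returns the common value of $N$ equal bits, has loss $1$, using $E=N^{-1}\sum_i|x_i-y|$.

**Lemma 8.** *Consider an acyclic circuit whose gate $g$ has fan-in $N_g$, loss $\lambda_g$ and cut function $E_g$. Give its nodes positive rational weights such that the output has weight $1$ and every other node $v$ satisfies*
$$\omega_v\ge\sum_{\text{wires }v\to g}\omega_g\lambda_g/N_g .$$
*Let $H=\sum_g\omega_gE_g$. Let $z$ be the node values in an evaluation where every gate receives an argument in its domain. Then every Boolean assignment $z'$ satisfies*
$$H(z')-H(z)\ge|z'_{\rm out}-z_{\rm out}|-\sum_{\text{inputs }i}\omega_i|z_i'-z_i| .$$

*Proof.* Multiply (1) for gate $g$ by $\omega_g$ and sum. The coefficient of $|z_v'-z_v|$ is $1$ at the output, nonnegative at every other gate, and at least $-\omega_v$ at an input. ∎

### A.2 Unbounded Privacy at Constant Loss

**Lemma 9.** *For every integer $K\ge1$ there is an $(S,K,25)$-scheme for some $S$.*

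*Proof.* Let $m\ge K$ be a large odd integer and put $D=m^2$.

**Two families of directions.** Take a field of characteristic two with size in $[D,2D)$. Evaluate all polynomials of degree less than $Km$ at $D$ distinct points, and apply a nontrivial additive character. The result is a group $\mathcal C\subset\{\pm1\}^D$ under coordinatewise multiplication. It satisfies $|\mathcal C|\le(2D)^{Km}$, and a uniform element has $Km$-wise independent uniform coordinates.

Put $\eta=\sqrt{2\log(4|\mathcal C|)/D}$, which tends to zero as $m\to\infty$. By Hoeffding's inequality and a union bound, some $v\in\{\pm1\}^D$ has $|\langle v,c\rangle|\le\eta D$ for all $c\in\mathcal C$. Set $\mathcal C_1=\mathcal C$ and $\mathcal C_0=v\mathcal C$. Both families are $Km$-wise independent, and
$$|\langle b,c\rangle|\le\eta D\qquad(b\in\mathcal C_0,\ c\in\mathcal C).\tag{2}$$

**Sharing.** For $b\in\{\pm1\}^D$ and $u$ in the unit ball of $\mathbb R^D$, define
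$$\theta_b(u)=\tfrac12+\tfrac12\sin\big(m\arcsin(\langle b,u\rangle/m)\big)\in[0,1].$$
Since $m$ is odd, this is a polynomial of degree $m$ in $\langle b,u\rangle$ with rational coefficients.

Partition the unit sphere into $J$ cells of equal measure and diameter at most $1/(400m)$. Taking the cells small enough, choose rational points $u_j$ in the unit ball such that $|\theta_b(u)-\theta_b(u_j)|\le1/m$ for all $u$ in cell $j$ and all $b$. Let $M\ge K$ be a common denominator of all the numbers $\theta_b(u_j)$, and set $S=JM$.

To share $\sigma$, draw $b$ uniformly from $\mathcal C_\sigma$ and write $\theta_j=\theta_b(u_j)$. Output $J$ conditionally independent blocks of $M$ bits, where block $j$ is uniform among strings with exactly $M\theta_j$ ones.

**Privacy.** Given $b$, any $k\le K$ specified bits of block $j$ all equal one with probability $\prod_{i=0}^{k-1}(M\theta_j-i)/(M-i)$. Hence a monomial of degree at most $K$ in the shares has conditional expectation of degree at most $Km$ in $b$. Its expectation does not depend on $\sigma$. These expectations determine all marginals on $K$ coordinates.

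**Separation.** Write $j\sim j'$ if cells $j,j'$ contain points $u,u'$ with $\max_{c\in\mathcal C}|\langle c,u-u'\rangle|\le1/200$. Define
$$G(b)=\max_{A,B}\frac1J\Big(\sum_{j\in A}\theta_j-\sum_{j\in B}(1-\theta_j)\Big),$$
where $B\subset[J]$ must contain all neighbors of $A\subset[J]$. Let $u$ be uniform on the sphere and put $s=\langle b,u\rangle$. Then $\mathbb Es^2=1$, and $s$ converges in law to a standard normal variable $s_\infty$ as $m\to\infty$. The law of $s$ does not depend on $b$.

Suppose $b\in\mathcal C_1$. Let $A$ consist of the cells meeting $\{1\le s\le2\}$, and let $B$ be their neighbors. All cells of $B$ lie in $\{0.99\le s\le2.01\}$, so
$$G(b)\ge\mathbb E[\theta_b(u);1\le s\le2]-\mathbb E[1-\theta_b(u);0.99\le s\le2.01]-2/m .$$
The right side has a limit of at least
$$\mathbb E[\sin s_\infty;1\le s_\infty\le2]-0.02\cdot0.4\ \ge\ 0.84\cdot0.135-0.008\ >\ 0.1 .$$

Suppose $b\in\mathcal C_0$. The reflection $Ru=u-2sb/D$ preserves the uniform measure, and $\theta_b(u)=1-\theta_b(Ru)$. By (2), $\max_{c\in\mathcal C}|\langle c,u-Ru\rangle|\le2\eta|s|$. Thus the cells of $u$ and $Ru$ are neighbors outside an event of probability at most $400\eta$. For every admissible $A,B$, reflection therefore gives
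$$\mathbb E[\theta_b(u);u\in\textstyle\bigcup A]\le\mathbb E[1-\theta_b(u);u\in\bigcup B]+400\eta ,$$
where the unions are over the corresponding cells. Hence $G(b)\le400\eta+2/m$.

Fix $m$ large enough that $G\ge0.1$ on $\mathcal C_1$ and $G\le0.02$ on $\mathcal C_0$. The shares determine $G$, so the two supports are disjoint.

**Decoding.** Let $j(i)$ be the block containing share $i$. Define the cut function
$$E_0(x,y)=0.06\,y+\min_{A,B\in\{0,1\}^J}\Big\{\frac1S\sum_i\big[(x_i-A_{j(i)})_++(B_{j(i)}-x_i)_+\big]+\sum_{j\sim j'}(A_j-B_{j'})_++\sum_j(A_j-y)_+\Big\}.$$
The choice $A=B=0$ costs at most one inside the braces. We may therefore assume that the last two sums vanish.

For a valid sharing, put $\bar\theta=J^{-1}\sum_j\theta_j$. Then
$$E_0(x,0)=\bar\theta,\qquad E_0(x,1)=\bar\theta-G(b)+0.06 .$$
The correct value of $y$ is favored by at least $0.04$. Flipping one share changes $E_0$ by at most $1/S$. Thus $25E_0$ satisfies (1) with $\lambda=25$. ∎

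### A.3 Nearly Linear Privacy at Small Loss

**Lemma 10.** *Let $0<\delta<1$. For all sufficiently large $N$, there is an $(N,K,\lambda)$-scheme with integers $K\ge N^{1-\delta}$ and $1\le\lambda\le N^\delta$.*

*Proof.* Put $\Lambda=6400$. Fix an integer $K_0\ge2$ with $\Lambda\le K_0^{\delta/2}$, and fix an $(S,K_0,25)$-scheme from Lemma 9, called the base scheme. Let $k$ be large, $L=2Sk$ and $\gamma=(900S)^{-2}$.

**Masks.** There exist maps $\pi_1,\dots,\pi_4:[L]\to[k]$, each taking every value exactly $2S$ times, such that
$$\Big|\bigcup_a\pi_a(T)\Big|\ge2.5|T|\qquad\text{whenever }|T|\le\gamma k .$$
Indeed, choose the maps independently and uniformly subject to the balance condition. The probability of a violation by a set of size $\tau\le\gamma k$ is at most
$$\Big(\frac{2eSk}{\tau}\Big)^{\tau}\Big(\frac{ek}{2.5\tau}\Big)^{2.5\tau}\Big(\frac{2.5\tau}{k}\Big)^{4\tau}\le\big(300S\sqrt{\tau/k}\big)^\tau\le3^{-\tau},$$
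and these bounds sum to less than one.

It follows that at least $2(2.5|T|)-4|T|=|T|$ values occur exactly once in the list $(\pi_a(e))_{e\in T,\,a\le4}$. Call them the *unique values* of $T$. For $z\in\{0,1\}^k$, define $\mathrm{pad}(z)_e=\bigoplus_a z_{\pi_a(e)}$.

**Sharing.** Let $\ell$ be the least integer with $K_0^\ell>k$. Draw independent uniform keys $z^0,\dots,z^{\ell-1}\in\{0,1\}^k$, and set $z^\ell=(\sigma,\dots,\sigma)$.

For $1\le j\le\ell$, form $w^j\in\{0,1\}^L$ from $k$ blocks. Block $i$ consists of base sharings of $z_i^j$ and of $1-z_i^j$. All base sharings use independent randomness. Publish
$$z^0\quad\text{and}\quad\tilde w^j=w^j\oplus\mathrm{pad}(z^{j-1})\qquad(1\le j\le\ell),$$
together with the complement of each published bit. This uses at most $6Sk\ell$ bits.

**Privacy.** Fix at most $K=\lfloor\gamma k\rfloor$ published coordinates. Observing a complement is equivalent to observing the original bit. Let $V_j$ be the observed bits among $z^0,\tilde w^1,\dots,\tilde w^j$.

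We claim that there is a deterministic set $Z_j\subset[k]$, with $|Z_j|\le K/K_0^j$, such that the conditional law of $V_j$ given $z^j$ depends only on the coordinates in $Z_j$. For $j=0$, take the observed coordinates.

For the induction step, begin with the set $T$ of observed positions of $\tilde w^j$. While the current $T$ has a unique value outside $Z_{j-1}$, delete the position in which that value occurs, and call the value its *pivot*. At termination, all unique values lie in $Z_{j-1}$. Hence $|T|\le|Z_{j-1}|$.

By induction, the pivot coordinates of $z^{j-1}$ are uniform and independent of $V_{j-1}$ and of the other coordinates of $z^{j-1}$, jointly. Also, $(w^j,z^j)$ is independent of $(V_{j-1},z^{j-1})$. A pivot occurs exactly once in the pad at its own position. It occurs at no position deleted later and at no remaining position. Thus the pads at deleted positions are an invertible triangular affine function of the pivot bits.

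Consequently, the bits of $\tilde w^j$ at deleted positions are uniform and independent of $(V_{j-1},\tilde w^j_T,z^j)$. The conditional law of $V_j$ therefore depends on $z^j$ only through that of $w^j_T$.

Let $Z_j$ index the blocks containing more than $K_0$ positions of $T$. By privacy of the base scheme, the law of $w^j_T$ depends only on the coordinates of $z^j$ in $Z_j$. Moreover, $|Z_j|\le|T|/K_0$. This proves the claim. Since $K<K_0^\ell$, the set $Z_\ell$ is empty, and the observations have a law independent of $\sigma$.

**Decoding.** Suppose both literals of each bit of $z^{j-1}$ are available. A bit of $w^j$ is the parity of five available bits, so it is an OR of 16 ANDs of five literals. Base decoders then recover both literals of each bit of $z^j$. A final consensus gate reads $z^\ell$ and returns $\sigma$.

Put $a_j=\Lambda^{\ell-j}/k$ and $b_j=25a_j/S$. Assign weights as follows:

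- Each literal of $z^j$ has weight $a_j$.
- Each OR gate in stage $j$ has weight $b_j$.
- Each AND gate in stage $j$ has weight $2b_j$.
- Each literal of $\tilde w^j$ has weight $a_0$.

The conditions of Lemma 8 hold with equality at OR gates, AND gates and the inputs to consensus. For each argument of a parity, a given literal enters eight AND gates, which require total weight $32b_j$. Each key index occurs in $8S$ such arguments. Its literals therefore require $256Sb_j=a_{j-1}$, as assigned. A literal of $\tilde w^j$ requires $32b_j\le a_0$.

Now take $k=\lfloor N/(\log N)^2\rfloor$. For large $N$, we have $6Sk\ell\le N$ and $K\ge N^{1-\delta}$. Append constant bits to obtain exactly $N$ shares. Minimizing the function $H$ of Lemma 8 over internal nodes proves (1) with loss
$$Na_0\le(N/k)(K_0k)^{\delta/2}\le N^\delta/2$$
for large $N$. Round this up to an integer. ∎

## B Proof of Theorem 2

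Fix a small $\delta'>0$. Choose an integer $m$ large enough that Lemma 10 applies to $N=m^d$ with parameter $\delta'$, and that $N^{\delta'}\ge16$ and $N^{1-\delta'}\ge2$. Fix the resulting $(N,K,\lambda)$-scheme and its cut function $E$. Constants below may depend on these choices, but not on the integer $t\ge1$.

### B.1 The Network

Share $\sigma$ among the $N$ children of a root. Share each resulting bit again, independently, until depth $t$. Let $x\in\{0,1\}^{N^t}$ be the leaf values.

Any set of at most $K^t$ leaves has a law independent of $\sigma$. Indeed, at most $K$ subtrees of the root contain more than $K^{t-1}$ of these leaves. By induction, the observations in the other subtrees do not depend on their root values. The values at the exceptional roots have a joint law independent of $\sigma$.

Put $\omega_j=(\lambda/N)^j$. Give every tree node a Boolean variable. Add the cut function $\omega_jE$ at each node of depth $j<t$, and the term $\omega_t|z_i-x_i|$ at leaf $i$, whose variable is $z_i$. By Lemma 8, an assignment with root value $y$ has total value at least
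$$V(x)+|y-\sigma|,\tag{3}$$
where $V(x)$ is the value of the honest assignment with optimal hidden variables.

We express this using a graph with the same local shape at every tree node. Each node receives a *cell* with vertices $\mathbf 0,\mathbf 1,y$, $N$ input slots, and the hidden variables of $E$. Join every pair of these vertices by two parallel edges. Join each nonroot cell to its parent by three *ties*: $\mathbf0$ to $\mathbf0$, $\mathbf1$ to $\mathbf1$, and $y$ to its input slot.

Each edge has capacities $c(u,v),c(v,u)\ge0$ and an offset $a(u,v)=-a(v,u)\in\{0,\pm1\}$. For a real function $f$ on the vertices, define
$$\mathcal E(f)=\sum_{\text{oriented edges}}c(u,v)\big(f(u)-f(v)-a(u,v)\big)_+ .$$
Capacities and offsets are zero except as follows. Items 1 and 2 use the first edge of each parallel pair, and item 4 uses the second.

1. A cell of depth $j<t$ carries the coefficients of $\omega_jE$.
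2. Leaf $i$ has $c(\mathbf1,y)=c(\mathbf0,y)=\omega_tx_i$ and $c(y,\mathbf1)=c(y,\mathbf0)=\omega_t(1-x_i)$.
3. The capacity of a tie, in each direction, is the total capacity from items 1 and 2 in the subtree of its parent end.
4. Let $\Gamma$ be the total capacity from items 1 and 2, and let $\beta\in\{0,1\}$ be a switch. At the root, set $c(\mathbf0,\mathbf1)=\Gamma+1$ with $a(\mathbf0,\mathbf1)=-1$. Also set $c(y,\mathbf0)=1$ with $a(y,\mathbf0)=1-\beta$.

We have $\Gamma\le C\sum_{j\le t}\lambda^j\le Ct\lambda^t$. The ties have total capacity at most $6Nt\Gamma$. Hence the total capacity is at most $Ct^2\lambda^t$. On every edge, the sum of the two capacities is independent of $x$.

**Lemma 11.** *The minimum of $\mathcal E$ is $V(x)+\beta\sigma$, and it is attained by a $\{0,1\}$-valued function.*

*Proof.* The symbols $\mathbf0,\mathbf1,y$ here refer to the root. Let $\mathcal E'$ consist of items 1–3 and the term $\beta(f(y)-f(\mathbf0))_+$. Put $V'=V(x)+\beta\sigma\le\Gamma+1$.

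First suppose that $f$ is Boolean with $f(\mathbf0)=0$ and $f(\mathbf1)=1$. Reset all copies of the constants to their root values, and reset each input slot to its child's output. A cell changes only if it lies in the subtree of the parent end of a violated tie. Its contribution increases by at most its capacity. By item 3, the savings on ties cover all such increases. Thus (3) gives
$$\mathcal E'(f)\ge V(x)+|f(y)-\sigma|+\beta f(y)\ge V'.$$

For real $f$, apply this to $\mathbb 1\{f>s\}$ for $f(\mathbf0)\le s<f(\mathbf1)$ and integrate in $s$. With $b=f(\mathbf1)-f(\mathbf0)$, we obtain
$$\mathcal E(f)\ge b_+V'+(\Gamma+1)(1-b)_+\ge V'.$$
The honest assignment attains equality. ∎

### B.2 Drawing the Network

A straight-line graph has *margin* $\kappa$ if, for each edge $e$, every vertex other than its endpoints is at distance at least $(1/2+\kappa)|e|$ from its midpoint.

**Lemma 12.** *The network has a subdivision drawn in $[0,1]^d$ with margin $\kappa\in(0,1/2]$ independent of $t$. Each edge is replaced by at most $C$ segments, each of length between $c(2m)^{-t}$ and $1$. The drawing may include $O(N^t)$ additional segments of zero capacity.*

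*Proof.* Divide the unit cube into $N$ grid cubes. In each, take the concentric closed cube of side $1/(2m)$, called a child. Let $\Omega$ be the open unit cube with the children removed. It is open and connected. Mark three *ports* in the relative interior of one face of the unit cube, and the corresponding ports on each child.

Form a finite graph from one cell and its incident half-ties. Three half-ties end at the ports of the unit cube, and $3N$ end at the ports of the children. Since $d\ge3$, general position gives a drawing in $\Omega$ by noncrossing polygonal paths. We arrange that it meets $\partial\Omega$ only at the ports, and does so perpendicularly.

Cut each segment at the same sufficiently small distance $\varepsilon_1$ from each end. Subdivide the remaining middle parts into sufficiently short pieces. The closed ball having any resulting piece as a diameter now has two properties:

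- It contains no vertex other than the endpoints of the piece.
- It lies in $\Omega$, except for an endpoint that is a port.

For an end piece at $v$, the ball lies inside $B(v,\varepsilon_1)$ and touches its boundary only at the other endpoint. This gives the first property. The second follows from smallness of $\varepsilon_1$ and perpendicularity at ports. Each middle part has positive distance from all other original segments and from $\partial\Omega$, which gives both properties for short middle pieces.

Repeat this drawing in the children, scaled by $1/(2m)$, through depth $t$. Give unused half-ties zero capacity. The bounds on lengths and numbers of segments follow.

To verify a uniform margin, rescale any cell to the unit cube. Vertices belonging to other cells lie outside $\Omega$. Each port also has a neighborhood of a fixed positive radius containing no other vertex. Indeed, a port belongs to the drawings of a cube and its parent, which have finitely many possible relative positions. All further vertices lie in children of that cube, in its siblings, or outside the interior of its parent.

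Take the complement of $\Omega$, remove these open neighborhoods, and add the cell's vertices other than the endpoints of a given piece. This closed set contains all vertices relevant to the margin of that piece, and it is disjoint from its diametral ball. Their distance is positive. There are finitely many pieces, so one $\kappa>0$ works for all of them. ∎

Give each segment the capacities of its original edge, oriented along the path. Place the edge's offset on one chosen segment. The function $s\mapsto c(u,v)s_++c(v,u)(-s)_+$ is subadditive, so subdivision cannot lower the minimum energy. Keeping $f$ constant on either side of the chosen segment attains the original energy. Lemma 11 therefore remains valid, and the total capacity is still at most $Ct^2\lambda^t$.

### B.3 From Cuts to Transport

Write $\mathrm{OT}_g$ for the transport cost with cost function $g(v-q)$, between finite measures of equal mass.

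**Lemma 13.** *For $\kappa\in(0,1/2]$ and $\alpha\in[1,2]$, there is $\eta>0$ with the following property. Consider a straight-line network in $[0,1]^d$ with margin $\kappa$ and edge lengths at least $\ell$. Suppose its energy has a $\{0,1\}$-valued minimizer. Let $g$ be continuous with*
$$(1-\eta)|w|^\alpha\le g(w)\le(1+\eta)|w|^\alpha\qquad(w\in[-1,1]^d),$$
*and put $h=\eta\ell^\alpha$. Each edge $e=\{u,v\}$ contains a point $q_e$, whose position relative to $u$ depends only on $v-u$ and the offset, such that*
$$\mu=\sum c(u,v)\,\delta_v,\qquad\nu=\sum c(u,v)\,\delta_{q_e}$$
*satisfy*
$$\mathrm{OT}_g(\mu,\nu)=\sum c(u,v)\,g(v-q_e)-h\min_f\mathcal E(f).\tag{4}$$
*All sums run over oriented edges.*

*Proof.* Choose $\eta\in(0,1)$ so small that
$$(1-\eta)\big(\tfrac12+\tfrac\kappa4\big)^\alpha-(1+\eta)\big(\tfrac12-\tfrac\kappa4\big)^\alpha\ge\eta,\qquad(1-\eta)\big(\tfrac12+\tfrac{3\kappa}4\big)^\alpha-(1+\eta)\big(\tfrac12+\tfrac\kappa4\big)^\alpha\ge\eta .$$
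By the first inequality and the intermediate value theorem, there is $q_e\in e$, within $\kappa|e|/4$ of the midpoint, with
$$g(u-q_e)-g(v-q_e)=h\,a(u,v).$$
Make the same choice on translated edges with equal offsets. The second inequality and the margin give, for every other vertex $w$,
$$g(w-q_e)\ge\max\{g(u-q_e),g(v-q_e)\}+h.\tag{5}$$

Linear programming duality, with potential $hf$ on the vertices, gives
$$\mathrm{OT}_g(\mu,\nu)=\max_f\sum c(u,v)\Big[hf(v)+\min_w\big(g(w-q_e)-hf(w)\big)\Big].$$
Restricting the inner minimum to $w\in\{u,v\}$ bounds the bracket above by
$$g(v-q_e)-h\big(f(u)-f(v)-a(u,v)\big)_+ .$$
By (5), this bound is an equality when $f$ is $\{0,1\}$-valued. Taking a Boolean minimizer proves (4). ∎

### B.4 Completion of the Proof

Take two copies of the drawing, the second translated by $3e_1$, and scale their union by $1/4$. It lies in the unit cube, has margin $\kappa$, and has edge lengths at least $c(2m)^{-t}$.

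Given $\sigma$, load copy $0$ with a tree sharing $x^0$ of $1-\sigma$. Load copy $1$ with an independent tree sharing $x^1$ of $\sigma$. For $\tau\in\{0,1\}$, set $\beta=1$ in copy $\tau$ and $\beta=0$ in the other copy. Apply Lemma 13 and divide both measures by their total mass $Z\le Ct^2\lambda^t$, which is independent of the shares and of $\tau$.

The first measure depends only on the capacities. It is an affine function $\mu_x$ of $x=(x^0,x^1)$ and does not depend on $\tau$. The second depends only on the offsets and on the sums $c(u,v)+c(v,u)$. It is a measure $\nu_\tau$ that does not depend on $x$. Let $\Pi_\sigma$ be the law of $\mu_x$.

**Identical batch laws.** Each atom of $\mu_x^{\otimes r}$ has mass given by a polynomial of degree at most $r$ in $x$. Any $K^t$ coordinates of $x$ have a law independent of $\sigma$. This proves part 1 whenever $r\le K^t$.

**The margin between models.** Changing $\tau$ exchanges the offsets of two translated segments. The first sum in (4) is therefore independent of $\tau$, and so is the mean of $\nu_\tau$. Copy $\tau$ holds the secret $1$ exactly when $\tau=\sigma$. By Lemma 11, the minimum energy is $V(x^0)+V(x^1)+\mathbb 1\{\tau=\sigma\}$. Hence
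$$\mathrm{OT}_g(\mu_x,\nu_{1-\sigma})-\mathrm{OT}_g(\mu_x,\nu_\sigma)=h/Z.\tag{6}$$
For $p\le2$, take $g(w)=|w|^p$ and $\Delta=h/Z$.

For $p>2$, put $z=e_1/2$ and $\psi(w)=|w-z|^p$. The function $\psi$ is smooth near zero and has positive definite Hessian there. Set $A=(\nabla^2\psi(0)/2)^{-1/2}$ and
$$g(w)=\varepsilon^{-2}\big[\psi(\varepsilon Aw)-\psi(0)-\varepsilon\langle\nabla\psi(0),Aw\rangle\big]=|w|^2+O(\varepsilon|w|^3).$$
For a sufficiently small fixed $\varepsilon$, Lemma 13 applies with $\alpha=2$.

Let $o=(1/4,1/2,\dots,1/2)$. Push $\mu_x$ forward by $v\mapsto o+\varepsilon Av$, and push $\nu_\tau$ forward by $q\mapsto o+z+\varepsilon Aq$. For small $\varepsilon$, both images lie in the unit cube. The $p$th-power cost between image points is $\varepsilon^2g(v-q)$ plus an affine function of $v-q$. The integral of this affine function depends only on the two means, so it cancels between the models. Thus (6) gives part 2 with $\Delta=\varepsilon^2h/Z$. Part 1 is preserved under pushforward.

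**Choice of depth.** Let $t\ge1$ be minimal with $K^t\ge r$. Then $N^{(1-\delta')t}\le K^t\le Kr$. Using $2^\alpha\le4$, $t^2\le4^t$, $\lambda\le N^{\delta'}$ and $N^{\delta'}\ge16$, we obtain
$$\Delta\ge c\,\frac{(2m)^{-\alpha t}}{t^2\lambda^t}\ge cN^{-(\alpha/d+2\delta')t}\ge c\,r^{-(\alpha/d+2\delta')/(1-\delta')}.$$
The common support has $O(N^t)=O(r^{1/(1-\delta')})$ points. Taking $\delta'$ sufficiently small in terms of $\delta$ completes the proof. ∎

## C Proofs of Theorems 3–5

**Proof of Theorem 3.** Use the models $Q^\tau_{Y|X=x}=\nu_\tau$, and let $X$ be uniform. Divide $[0,1]$ into $J$ equal intervals. Under hypothesis $\sigma$, assign an independent draw from $\Pi_\sigma$ to each interval as its response distribution. Every resulting $P$ prefers $Q^\sigma$ by exactly $\Delta$ at every input.

With probability at least $1-n^2/J$, the observed inputs lie in distinct intervals. Conditional on such inputs, Theorem 2 gives the same response law under both hypotheses. The two data laws are therefore within $n^2/J$ in total variation. Every selection rule has average error probability at least $(1-n^2/J)/2$. Letting $J\to\infty$ proves part 1.

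Suppose an estimator has worst-case risk $R$. Apply it to both models and subtract. This estimates $(-1)^\sigma\Delta$ with risk at most $2R$. The sum of the two Bayes risks is at least $2\Delta(1-n^2/J)$. Letting $J\to\infty$ gives $R\ge\Delta/2$.

For the term $n^{-1/2}$, take two inputs with deterministic responses $0$ and $e_1$, and a model that always returns $0$. Give the second input probability $1/2\pm1/(8\sqrt n)$. The targets differ by $1/(4\sqrt n)$, while the Kullback–Leibler divergence between the data laws is bounded uniformly in $n$ and $r$. Le Cam's two-point bound gives $\mathcal R(n,r)\ge cn^{-1/2}$.

For the upper bound, average $W_p^p(\hat\mu_{i,r},Q_{Y|X=X_i})$ over $i$, where $\hat\mu_{i,r}$ is the empirical law of the responses at $X_i$. The summands are bounded and i.i.d., so the standard deviation is at most $Cn^{-1/2}$. Lemma 1 bounds the bias. ∎

**Proof of Theorem 4.** Suppose $(L,C_0)$ has worst-case bias $b$. For $\mu$ in the support of $\Pi_\sigma$, the quantity $\mathbb E_{\mu^{\otimes r}}[L(\cdot;\nu_1)-L(\cdot;\nu_0)]$ is within $2b$ of $(-1)^\sigma\Delta$. Its average over $\Pi_\sigma$ is the same for both values of $\sigma$. Hence $b\ge\Delta/2$. The upper bound follows from Lemma 1. ∎

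**Proof of Theorem 5.** All capacities in Section B are rational. After clearing denominators, $\mu_x$ is the empirical distribution of a list of fixed length. Each entry is either fixed or chooses between the two endpoints of a segment according to one coordinate of $x$. The entries of the query matrix are therefore affine in $x$. After $T$ queries, amplitudes have degree at most $T$ and acceptance probabilities have degree at most $2T$, as in [2].

Let $r$ be the largest integer for which the lower bound on $\Delta$ in Theorem 2 exceeds $2\varepsilon$. Run a $T$-query estimator once for each $\nu_\tau$ and compare the answers. This identifies $\sigma$ with probability at least $0.8$, using $2T$ queries.

If $4T\le r$, the average acceptance probability is the same under both hypotheses, because any $r$ coordinates of $x$ have the same law. This is a contradiction. Thus $T>r/4\ge c\varepsilon^{-1/(\alpha/d+\delta)}$, and decreasing $\delta$ gives the stated exponent. ∎
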